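\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\WVaR}{\operatorname{WVaR}}
\newcommand{\WCVaR}{\operatorname{WCVaR}}
\newcommand{\val}{\operatorname{val}}

\title{An Information Perspective on Distributionally Robust Chance Constraints: Size, Risk Level, and the Safety Factor for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
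\maketitle

\begin{abstract}
An ambiguity set in distributionally robust optimization (DRO) is usually described by the expectations of finitely many statistics, and their number $T$ drives the cost of solving the model. We ask how conservative a linear chance constraint must be when $T$ is limited but the statistics may be chosen freely, including moments and local information on arbitrary regions. We consider ambiguity sets that contain a $d$-dimensional Gaussian distribution, with $d$ large, $T$ at most polynomial in $d$, and risk level $e^{-d}\le\epsilon\le1/20$. Let $\kappa$ be the smallest safety factor that such a set can guarantee for all decisions. For $T<d^2$, we show that $\kappa^2$ has order $\min\{d,\,d^2/(\epsilon T)\}$, and that block-diagonal second moments attain the second term. For $d^{2k}\le T<d^{2k+2}$ with $k\ge1$ fixed, we show that $\kappa^2$ equals $\min\{d,\,\epsilon^{-1/k},\,d(\epsilon^2T)^{-1/(2k+2)}\}$ up to a factor $O(\log d)$. The last term is attained by a new family of split moment sets, which can beat complete moment sets of the same size by a power of $d$. Up to the same factor, DRO improves on robust optimization over a ball exactly when $T$ exceeds $d/\epsilon+1/\epsilon^2$.
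\end{abstract}

\section{Introduction}

Decisions under uncertainty are rarely made with full knowledge of the governing distribution. Robust optimization (RO) uses only a set of possible realizations, and stochastic programming uses the whole distribution. DRO lies between them and uses a limited number of facts \cite{KSW}. These facts are typically expectations, such as means, covariances, or probabilities of regions. Each one must be estimated, and each one adds a multiplier to a dual reformulation. In the primal framework of Tian and Zeng \cite{TZ}, each one adds a row to the pricing master problem and a scenario slot to the finite oracle.

Tian and Zeng classify optimization models by their risk treatment and by the amount of distributional information they use. They also propose to reduce conservatism by adding local information to the ambiguity set. Their classification is qualitative, and it raises a design question. Given a budget of $T$ statistics and a risk level $\epsilon$, which statistics should be used, and how much conservatism remains?

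This paper answers the question for an individual linear chance constraint when the true distribution is Gaussian, the dimension $d$ is large, $T$ is at most polynomial in $d$, and $e^{-d}\le\epsilon\le1/20$. We determine the best safety factor up to a constant when $T<d^2$, and up to a factor $O(\sqrt{\log d})$ otherwise. The lower bounds allow arbitrary measurable statistics. The upper bounds use explicit ones, which differ from the customary choices when the risk level is small.

Section~\ref{sec:review} reviews related work and lists the contributions. Section~\ref{sec:size} states the main theorem and constructs the ambiguity sets that attain it. Sections~\ref{sec:small} and~\ref{sec:large} prove the two lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Review of Relevant Research}\label{sec:review}

\subsection{Modeling Partial Information}

Under known mean and covariance, an individual distributionally robust chance-constrained program (DRCCP) reduces to a second-order cone program \cite{EOO,CE}. Higher moments give sharper probability inequalities \cite{BP}. Conic moment constraints and confidence regions give further modeling freedom \cite{DY,WKS}, as do the regional constraints of \cite{TZ}. Recent work examines what moment information can achieve in stochastic optimization and search problems \cite{CRZ,MSV}.

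Even second moments require about $d^2/2$ statistics, so several compressed models have been proposed. Cheng et al.\ \cite{PCA} keep the leading principal components. Cheramin et al.\ \cite{split} split the random vector into blocks and constrain the covariance of each block. These papers bound the error of particular compressions. They do not ask whether other statistics could do better.

\subsection{A Discussion on Safety Factors}

The following example shows how the models can be compared on a single scale.

\begin{example}
Let $\bm a\sim N(0,I_d)$, and suppose that $\bm a^\top\bm x\le b$ must hold with probability at least $1-\epsilon$. Each model in Table~\ref{tab:classical} enforces this through a constraint $\kappa\|\bm x\|\le b$. Maximizing a linear function under that constraint gives a value proportional to $1/\kappa$. The \emph{safety factor} $\kappa$ therefore measures what is lost through lack of information.
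\begin{table}[h]
\centering
\caption{Classical safety factors, for $e^{-d}\le\epsilon\le1/20$}\label{tab:classical}
\begin{tabular}{lll}
\toprule
Model & Number of statistics & Order of $\kappa^2$\\
\midrule
RO over a ball of radius $3\sqrt d$ & $1$ & $d$\\
DRCCP with mean and covariance & $d(d+3)/2$ & $1/\epsilon$\\
Known distribution & infinite & $\log(1/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}
\end{example}

\subsection{Lower Bounds against Arbitrary Statistics}

The closest lower bounds come from learning theory. A distribution that matches $k$ Gaussian moments in a hidden direction is hard to detect by statistical queries \cite{DKS,DKRS}, and polynomial regression is optimal in that model up to a constant in the exponent \cite{DKPZ}. Those queries are bounded and are answered with error, whereas an ambiguity set may fix unbounded statistics exactly. Chan et al.\ \cite{CLRS} prove a result of the same kind for linear relaxations of constraint satisfaction problems.

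By duality, our question concerns linear spaces that contain majorants of halfspaces. Polynomial majorants are well studied; see \cite{KSV} and its references. Dimension bounds for arbitrary spaces are known for approximation in $L^2$ and $L^\infty$ \cite{Hsu,Alon}, and in $L^1$ for special systems of functions \cite{Mal}. A majorant is controlled only from one side and only in $L^1$. To our knowledge, no earlier work determines the joint dependence on $d$, $T$, and $\epsilon$.

\subsection{Research Contributions}

The conceptual contribution is the trade-off in Theorem~\ref{thm:main}. It shows that the block splitting of \cite{split} is optimal in order among all statistics when $d/\epsilon\le T<d^2$. For larger budgets, both complete moment sets and blockwise higher moments can lose a power of $d$. We introduce \emph{split moment sets}, which avoid this loss by fixing products of block statistics. The theorem also locates the budget at which a DRCCP begins to improve on RO.

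The methodological contribution consists of two lower-bound arguments. The first shows that one random nonnegative statistic would have to dominate many majorants at once. It uses a homothety argument like that in the analysis of universal portfolios \cite{BK}, together with Gaussian isoperimetry. The second bounds the spherical harmonic traces of a nonnegative kernel of low rank. It combines H\"older's inequality with hypercontractivity, as in the level-$k$ inequalities \cite{OD}, and it also bounds optimal values.

\section{Ambiguity Sets of a Given Size}\label{sec:size}

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\R^d$, and $\sigma$ for the uniform distribution on $\mathbb S$. Logarithms are natural. The symbol $C_k$ denotes a positive constant that depends only on $k$ and may change from line to line.

\begin{definition}\label{def:set}
An \emph{ambiguity set of size $T$} is a set of probability measures on $\R^d$ of the form
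\[
\cP=\bigl\{\PP:\ \PP(\mathcal A)=1,\ \ \E_\PP|g_i|<\infty\ \ \forall i\in[T],\ \ (\E_\PP g_1,\dots,\E_\PP g_T)\in\mathcal C\bigr\},
\]
where $\mathcal A\subseteq\R^d$ is Borel, the \emph{statistics} $g_i$ are Borel functions, and $\mathcal C\subseteq\R^T$ is arbitrary.
\end{definition}

\begin{remark}\label{rem:lift}
Definition~\ref{def:set} covers the generalized moment sets of \cite{TZ} and semidefinite moment constraints. A local constraint on a region $A_l$ is one statistic of the form $\mathbf 1_{A_l}\psi_l$. Our lower bounds also hold for \emph{lifted} sets, in which $\mathcal A$ and the $g_i$ involve an auxiliary random vector and $\cP$ consists of the marginals of $\bm a$. A Wasserstein ball around $N$ samples is a lifted set of size $N+1$.
\end{remark}

\begin{assumption}[Validity]\label{ass:valid}
The ambiguity set contains the true distribution $\PP^\circ=N(0,I_d)$.
\end{assumption}

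Any nondegenerate Gaussian distribution reduces to this one by an affine change of variables. A set built from data is covered whenever it contains $\PP^\circ$. For a valid set, define the worst-case Value-at-Risk and Conditional Value-at-Risk by
\begin{align*}
\WVaR(\cP,\bm x)&=\inf\Bigl\{t:\ \sup_{\PP\in\cP}\PP(\bm a^\top\bm x>t)\le\epsilon\Bigr\},\\
\WCVaR(\cP,\bm x)&=\sup_{\PP\in\cP}\inf_{t\in\R}\Bigl\{t+\epsilon^{-1}\E_\PP(\bm a^\top\bm x-t)_+\Bigr\}.
\end{align*}
The chance constraint holds for all $\PP\in\cP$ exactly when $\WVaR(\cP,\bm x)\le b$, and $\WVaR\le\WCVaR$. The \emph{optimal safety factor} is
\[
\kappa(d,T,\epsilon)=\inf_{\cP}\ \sup_{\bm x\in\mathbb S}\WVaR(\cP,\bm x),
\]
where $\cP$ ranges over valid sets of size at most $T$. For an integer $k\ge0$, put
\[
D_k=d\cdot\min\bigl\{1,\ (\epsilon^2T)^{-1/(2k+2)}\bigr\}.
\]

\begin{theorem}[Size and conservatism]\label{thm:main}
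Fix an integer $k\ge0$. Suppose that $d$ is sufficiently large in terms of $k$, that $d^{2k}\le T<d^{2k+2}$, and that $e^{-d}\le\epsilon\le1/20$.
\begin{itemize}
\item[(i)] If $k=0$, then
\[
\frac1{C_0}\min\Bigl\{d,\frac{d^2}{\epsilon T}\Bigr\}\le\kappa^2\le C_0\min\Bigl\{d,\frac{d^2}{\epsilon T}\Bigr\}.
\]
\item[(ii)] If $k\ge1$, then
\[
\frac1{C_k}\min\Bigl\{\epsilon^{-1/k},\frac{D_k}{\log d}\Bigr\}\le\kappa^2\le C_k\min\bigl\{\epsilon^{-1/k},D_k\bigr\}.
\]
\end{itemize}
The same bounds hold if $\WVaR$ is replaced by $\WCVaR$. For every valid set of size $T$, the lower bounds hold for $\WVaR(\cP,\bm x)^2$ on more than half of the sphere.
\end{theorem}

The upper bounds are proved in Section~\ref{sec:split}. The lower bounds follow from Theorems~\ref{thm:small} and~\ref{thm:large}.

\begin{corollary}[Transition from RO to DRCCP]
Under the hypotheses of Theorem~\ref{thm:main}, let $T_c=d/\epsilon+1/\epsilon^2$. If $T\le T_c$, then $\kappa^2\ge d/(C_k\log d)$, and the logarithm can be dropped when $\epsilon\ge1/d$. If $T=\lambda T_c$ with $\lambda\ge1$, then $\kappa^2\le C_k\,d\,\lambda^{-1/(2k+2)}$.
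\end{corollary}

\begin{proof}
Suppose $T\le T_c$. If $\epsilon\ge1/d$, then $\epsilon T\le2d$, and Theorem~\ref{thm:small}, which holds for every $T$, gives $\kappa^2\ge d/C_0$. If $\epsilon<1/d$ and $k=0$, then $d^2/(\epsilon T)>d$. If $\epsilon<1/d$ and $k\ge1$, then $\epsilon^2d^{2k}\le\epsilon^2T\le2$, so $\epsilon^{-1/k}$ and $D_k$ are both at least $d/2$. The last claim follows by inserting $\epsilon T\ge\lambda d$ in (i) and $\epsilon^2T\ge\lambda$ in (ii).
\end{proof}

\subsection{Split Moment Sets: Primal Perspective}\label{sec:split}

A list of statistics \emph{generates} the set of all distributions under which they have the same expectations as under $\PP^\circ$. For $1\le B\le d$, partition the coordinates into $B$ nonempty blocks of size at most $s=\lceil d/B\rceil$. Let $\mathcal Q_B$ be the list of monomials $a_ia_j$ with $i$ and $j$ in the same block. Then $|\mathcal Q_B|\le d(s+1)/2\le2d^2/B$.

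\begin{definition}
The \emph{split moment set} of order $2$ is generated by $\mathcal Q_B$. For $m\ge2$, the split moment set of order $2m$ is generated by all products $ww'w''$, where $w,w'\in\mathcal Q_B\cup\{1\}$ and $w''$ is a monomial of degree $2m-4$.
\end{definition}

The factors $w$ and $w'$ may come from different blocks. This allows the set to control the variance of a sum of block statistics.

\begin{proposition}\label{prop:upper}
The following bounds hold for every $\bm x\in\mathbb S$.
\begin{itemize}
\item[(a)] If $\epsilon\ge e^{-d}$, the single statistic $(\|\bm a\|-3\sqrt d)_+$ gives $\WCVaR^2\le16d$.
\item[(b)] For $k\ge1$, the at most $d^{2k}$ monomials of degree $2k$ give $\WCVaR^2\le C_k\epsilon^{-1/k}$.
\item[(c)] The split moment set of order $2$ has size at most $2d^2/B$ and gives $\WCVaR^2\le4B/\epsilon$.
\item[(d)] For $m\ge2$, the split moment set of order $2m$ has size at most $9d^{2m}/B^2$ and gives $\WCVaR^2\le C_m\max\{B,(B/\epsilon)^{1/m}\}$.
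\end{itemize}
\end{proposition}

\begin{proof}
Write $z=\bm a^\top\bm x$. If $(z-t)_+\le g(\bm a)$ for some $g$ in the span of the statistics, then
\begin{equation}\label{eq:cvar}
\WCVaR\le t+\epsilon^{-1}\E_{\PP^\circ}g.
\end{equation}
For (a), take $t=3\sqrt d$. The Gaussian bound $\PP^\circ(\|\bm a\|>\sqrt d+u)\le e^{-u^2/2}$ gives $\E_{\PP^\circ}(\|\bm a\|-t)_+\le e^{-2d}\le\epsilon$. For (b), take $g=z^{2k}/t^{2k-1}$ and $t=\epsilon^{-1/(2k)}$.

For (c) and (d), write the part of $\bm x$ in block $b$ as $\|\bm x_b\|\hat{\bm x}_b$, where $\hat{\bm x}_b$ is a unit vector. Set
\[
q(\bm a)=\sum_{b=1}^B(\hat{\bm x}_b^\top\bm a_b)^2 .
\]
Then $q$ lies in the span of $\mathcal Q_B$, and $z^2\le q$ by the Cauchy--Schwarz inequality. Under $\PP^\circ$, the variable $q$ is chi-squared with $B$ degrees of freedom. Part (c) follows from \eqref{eq:cvar} with $g=q/t$ and $t=\sqrt{B/\epsilon}$.

In (d), the number of statistics is at most $(3d^2/B)^2d^{2m-4}$. Let $t^2\ge2B$ and
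\[
g=4t^{1-2m}(q-B)^2z^{2m-4}\ge0 .
\]
If $z>t$, then $q-B\ge z^2/2$, so $g\ge z^{2m}/t^{2m-1}\ge z-t$. We have $\E_{\PP^\circ}(q-B)^4=12B^2+48B\le60B^2$, so Cauchy--Schwarz gives $\E_{\PP^\circ}g\le C_mBt^{1-2m}$. Now apply \eqref{eq:cvar} with $t^2=\max\{2B,(B/\epsilon)^{1/m}\}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Part (a) gives the term $d$ for every $k$. Let $k=0$. If $T<2d$, then $d^2/(\epsilon T)>d$ and nothing more is needed. Otherwise, apply (c) with $B=\lceil2d^2/T\rceil\le\min\{d,3d^2/T\}$.

Let $k\ge1$. Part (b) gives the term $\epsilon^{-1/k}$. Put $m=k+1$ and $M=d^m/\sqrt T>1$. The remaining term is
\[
d(\epsilon^2T)^{-1/(2m)}=(M/\epsilon)^{1/m}=M^{1/m}\bigl(\epsilon^{-1/k}\bigr)^{k/m},
\]
a weighted geometric mean of $M$ and $\epsilon^{-1/k}$. If $M\ge\min\{d/4,\epsilon^{-1/k}\}$, this term is at least $\min\{d/4,\epsilon^{-1/k}\}$, so (a) and (b) suffice. Otherwise, apply (d) with $B=\lceil3M\rceil\le4M\le d$. The size is at most $T$, and $B\le4M\le4(M/\epsilon)^{1/m}$.
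\end{proof}

\begin{example}[The customary choices lose a power of $d$]
Let $T=d^3$ and $\epsilon=1/d$. Table~\ref{tab:example} compares three ways to spend this budget.
\begin{table}[h]
\centering
\caption{Squared safety factors for $T=d^3$ and $\epsilon=1/d$}\label{tab:example}
\begin{tabular}{ll}
\toprule
Statistics & Squared safety factor\\
\midrule
All moments up to order three & $\Omega(d)$\\
Moments up to order four within each block & $\Omega(d^{5/6})$\\
Split moment set of order four & $O(d^{3/4})$\\
\midrule
Any valid set of size $T$ & $\Omega(d^{3/4}/\log d)$\\
\bottomrule
\end{tabular}
\end{table}

For the first row, let $\bm a^\top\bm x$ equal each of $\pm(4\epsilon)^{-1/2}$ with probability $2\epsilon$, and zero otherwise. Keep an independent standard Gaussian in the orthogonal directions. All moments up to order three are then Gaussian.

For the second row, the budget forces $B=\Omega(d^{1/3})$ blocks. Take $\|\bm x_b\|=B^{-1/2}$, let $\hat{\bm x}_b^\top\bm a_b=Z$ in every block, and again keep the orthogonal directions Gaussian. Here $Z$ has mass $2\epsilon$ at each of $\pm(4\epsilon)^{-1/4}$, mass $(1-2\sqrt\epsilon)^2/4$ at each of $\pm(2/(1-2\sqrt\epsilon))^{1/2}$, and the remaining mass at zero. Its first four moments are Gaussian. Since $\bm a^\top\bm x=\sqrt BZ$, we get $\WVaR^2\ge B/(2\sqrt\epsilon)$.
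\end{example}

\subsection{Majorants: Dual Perspective}

Both lower bounds start from a dual certificate on the sphere. From now on $\epsilon\le1/20$, and we write $\epsilon'=10\epsilon/9\le1/18$. Inequalities between elements of $L^1(\sigma)$ hold almost everywhere.

\begin{lemma}\label{lem:dual}
Let $d\ge36$, and let $\cP$ be a valid set of size $T$. There is a subspace $V\subseteq L^1(\sigma)$, containing the constants and of dimension $n\le T+1$, with the following property. If $\bm x\in\R^d$ satisfies $\sup_{\PP\in\cP}\PP(\bm a^\top\bm x>1)\le\epsilon$, then some $g\in V$ satisfies
\[
g(\bm\theta)\ge\mathbf 1\{\bm\theta^\top\bm x>2/\sqrt d\},\qquad\int g\,d\sigma\le\epsilon'.
\]
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:dual}.

\medskip
For $r>0$, let $K_r=\{g\in V:\ g\ge0,\ \int g\,d\sigma\le r\}$. This set is convex, and it is compact because the integral of a nonnegative function is its $L^1$ norm.

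\section{Budgets below the Covariance Matrix}\label{sec:small}

This section shows that no statistics improve on block covariances by more than a constant factor when $d/\epsilon\le T<d^2$.

\begin{theorem}\label{thm:small}
Let $d$ be sufficiently large, $T\ge1$, and $0<\epsilon\le1/20$. Every valid set $\cP$ of size $T$ satisfies
\[
\WVaR(\cP,\bm x)^2\ge\frac1{C_0}\min\Bigl\{d,\frac{d^2}{\epsilon T}\Bigr\}
\]
for all $\bm x$ in a set of $\sigma$-measure greater than $1/2$.
\end{theorem}

The proof compares two probabilities. A fixed function with a small mean is very unlikely to count the violations of $m$ random constraints, since these constraints carry about $md$ degrees of freedom. On the other hand, a random element of $V$ dominates a given sum of $m$ majorants with probability $e^{-O(\epsilon T)}$. The next lemma gives the first estimate.

\begin{lemma}\label{lem:count}
There is an absolute constant $m_0$ for which the following holds when $d$ is sufficiently large. Let $m_0\le m\le10^{-7}d$ and $0<u\le1/(400\sqrt m)$. Let $W\in\R^{m\times d}$ have independent $N(0,1/d)$ entries and rows $\bm w_i$, and put
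\[
N_W(\bm\theta)=\bigl|\{i\in[m]:\ \bm w_i^\top\bm\theta>2u\}\bigr|.
\]
Then every $h\ge0$ with $\int h\,d\sigma\le m/9$ satisfies $\Pr(h\ge N_W)\le\exp\bigl(-md/(4\cdot10^6)\bigr)$.
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:count}.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Fix $t\ge1$ and put $u=2t/\sqrt d$. Let $\cG$ be the set of $\bm x\in\mathbb S$ for which some $g_{\bm x}\in K_{\epsilon'}$ satisfies $g_{\bm x}\ge\mathbf 1\{\bm\theta^\top\bm x>u\}$. The set $\cG$ is closed, because $K_{\epsilon'}$ is compact and the caps are open. By Lemma~\ref{lem:dual} applied to $\bm x/t$, it contains every $\bm x$ with $\WVaR(\cP,\bm x)\le t$. Assumption~\ref{ass:valid} gives $\WVaR>1$ on the whole sphere. It therefore suffices to show that $\sigma(\cG)\ge1/2$ forces $t^2\ge\min\{d,d^2/(\epsilon T)\}/C_0$.

Let $m=\lfloor10^{-7}d/t^2\rfloor$. If $m<m_0$, then $t^2\ge d/C_0$. Otherwise, $m$ and $u$ satisfy the hypotheses of Lemma~\ref{lem:count}.

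\smallskip\noindent\textbf{Step 1: Adding majorants.}
The direction $\bm x_i=\bm w_i/\|\bm w_i\|$ is uniform and independent of $\|\bm w_i\|$, and $\Pr(\|\bm w_i\|>2)\le1/4$. With probability at least $(3/8)^m\ge4^{-m}$, every row therefore has $\bm x_i\in\cG$ and $\|\bm w_i\|\le2$. On this event, $g=\sum_ig_{\bm x_i}$ belongs to $K_{m\epsilon'}$ and satisfies $g\ge N_W$.

\smallskip\noindent\textbf{Step 2: A random dominating function.}
The sets $K_r=rK_1$ span a common subspace of dimension $n'\le n$. Choose $h$ uniformly from $K_{m/9}$, with respect to volume in that subspace and independently of $W$. For every $g\in K_{m\epsilon'}$,
\[
g+K_{m/9-m\epsilon'}\subseteq K_{m/9},
\]
and every element of the left-hand side dominates $g$. Since $9\epsilon'\le1/2$,
\[
\Pr(h\ge g)\ge(1-9\epsilon')^{n'}\ge e^{-18\epsilon'n}.
\]

\smallskip\noindent\textbf{Step 3: Comparison.}
Steps 1 and 2 bound the joint probability of $\{h\ge N_W\}$ from below. Conditioning on $h$ and applying Lemma~\ref{lem:count} bounds it from above. Thus
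\[
4^{-m}e^{-18\epsilon'n}\le\exp\bigl(-md/(4\cdot10^6)\bigr).
\]
For large $d$, this gives $18\epsilon'n\ge10^{-7}md$. Since $n\le2T$ and $m\ge10^{-7}d/(2t^2)$, we conclude that $t^2\ge d^2/(C_0\epsilon T)$.
\end{proof}

\section{Larger Budgets and Optimal Values}\label{sec:large}

An optimizer could try to avoid the directions about which the ambiguity set says little. The second lower bound allows for this. For $\bm c\in\mathbb S$, let
\[
\val(\cP,\bm c)=\sup\Bigl\{\bm c^\top\bm x:\ \bm x\in\R^d,\ \ \sup_{\PP\in\cP}\PP(\bm a^\top\bm x>1)\le\epsilon\Bigr\}.
\]
If $\WVaR(\cP,\bm c)$ is finite, then $\bm c/\WVaR(\cP,\bm c)$ is feasible. Hence $\WVaR(\cP,\bm c)\ge1/\val(\cP,\bm c)$, and the next theorem implies the lower bound in Theorem~\ref{thm:main}(ii).

\begin{theorem}\label{thm:large}
Fix $k\ge0$. Let $d$ be sufficiently large in terms of $k$, and let $1\le T<d^{2k+2}$ and $0<\epsilon\le1/20$. Every valid set $\cP$ of size $T$ satisfies
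\[
\val(\cP,\bm c)\le C_k\Bigl(\min\Bigl\{\epsilon^{-1/k},\frac{D_k}{\log d}\Bigr\}\Bigr)^{-1/2}
\]
for all $\bm c$ in a set of $\sigma$-measure greater than $1/2$. For $k=0$, the entry $\epsilon^{-1/k}$ is omitted.
\end{theorem}

\subsection{Spherical Harmonics}

Let $H_j\subset L^2(\sigma)$ be the space of spherical harmonics of degree $j$, with orthogonal projection $\Pi_j$. Let $\mu$ be the law of the first coordinate under $\sigma$. Let $P_j$ be its orthogonal polynomial of degree $j$, normalized by $P_j(1)=1$; it has the parity of $j$. We use three known facts.

First, the Funk--Hecke formula \cite{AH} states that, for $f,f'\in L^2(\sigma)$ and continuous $\varphi$,
\begin{equation}\label{eq:FH}
\iint f(\bm c)f'(\bm\theta)\varphi(\bm c^\top\bm\theta)\,d\sigma\,d\sigma=\sum_{j\ge0}\langle\Pi_jf,f'\rangle\int P_j\varphi\,d\mu .
\end{equation}
Second, Beckner's inequality \cite{Beck} states that
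\begin{equation}\label{eq:hyper}
\|f\|_p\le(p-1)^{j/2}\|f\|_2\qquad\text{for }f\in H_j\text{ and }p\ge2 .
\end{equation}
Third, Laplace's formula \cite{AH} states that $P_j(u)=\E(u+\mathrm i\sqrt{1-u^2}\,\omega)^j$ on $[-1,1]$, where $\omega$ is a coordinate of a uniform unit vector in $\R^{d-1}$. The base has squared modulus at most $\min\{1,u^2+\omega^2\}$. Moreover, $\E\omega^{2l}\le(2l-1)!!/(d-1)^l\le(l/(d-1))^l$. Minkowski's inequality therefore gives $|P_j|\le1$ and
\begin{equation}\label{eq:gegen}
|P_j(u)|\le\Bigl(u^2+\frac l{d-1}\Bigr)^l\qquad\text{for all }j\ge2l\ge2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:large}}

Take $V$ from Lemma~\ref{lem:dual}, so that $n\le d^{2k+2}$. Put $p=\log(16n)$, which satisfies $2\le p\le C_k\log d$. Fix $t\ge1$, and let $z_0=2t$ and $u_0=z_0/\sqrt d$.

\smallskip\noindent\textbf{Step 1: Certificates for the objective vectors.}
Let $\Gamma$ be the set of pairs $(\bm c,g)\in\mathbb S\times K_{\epsilon'}$ such that
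\begin{equation}\label{eq:half}
\int\min\{g(\bm\theta),1\}\,\varphi(\bm c^\top\bm\theta)\,d\sigma\ge\frac12\int\varphi\,d\mu
\end{equation}
for every continuous $\varphi\ge0$ that vanishes for $u\le u_0$. The set $\Gamma$ is compact, and so is its projection $\cG$ onto $\mathbb S$.

Suppose that $\val(\cP,\bm c)>1/t$. Then some feasible point has the form $\bm x=\alpha\bm c+\bm w$, with $\alpha>1/t$ and $\bm w\perp\bm c$. The majorant from Lemma~\ref{lem:dual} is at least one on $\{\bm c^\top\bm\theta>u_0,\ \bm w^\top\bm\theta\ge0\}$. Given $\bm c^\top\bm\theta$, the variable $\bm w^\top\bm\theta$ is symmetric. Hence \eqref{eq:half} holds and $\bm c\in\cG$.

Assumption~\ref{ass:valid} gives $\val\le1$. It therefore suffices to show that $\sigma(\cG)\ge1/2$ forces
\begin{equation}\label{eq:goal}
t^2\ge C_k^{-1}\min\{\epsilon^{-1/k},D_k/\log d\}.
\end{equation}
We may assume $u_0^2\le1/(8p)$, since otherwise \eqref{eq:goal} follows from $D_k\le d$.

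\smallskip\noindent\textbf{Step 2: A bounded kernel of low rank.}
Since $\Gamma$ is compact, there is a Borel selection $\bm c\mapsto g_{\bm c}$ with $(\bm c,g_{\bm c})\in\Gamma$ for $\bm c\in\cG$. Set $g_{\bm c}=0$ outside $\cG$. By Auerbach's lemma, $V$ has a basis $e_1,\dots,e_n$ with $\|e_i\|_1=1$ in which every coordinate of any $g$ has absolute value at most $\|g\|_1$. Thus
\[
g_{\bm c}/\epsilon'=\sum_{i=1}^n\lambda_i(\bm c)e_i,\qquad|\lambda_i|\le1 .
\]
Let $\{\phi_{jr}\}_r$ be an orthonormal basis of the span of $\Pi_j\lambda_1,\dots,\Pi_j\lambda_n$. It has at most $n$ elements. Define
\[
S=\Bigl\{\bm\theta:\ \sum_i|e_i(\bm\theta)|\le16n,\quad\sum_r\phi_{jr}(\bm\theta)^2\le16\cdot2^jn\ \ \forall j\ge1\Bigr\}.
\]
Markov's inequality gives $\sigma(S^c)\le1/8$. The kernel $G(\bm c,\bm\theta)=\mathbf 1_S(\bm\theta)g_{\bm c}(\bm\theta)/\epsilon'$ satisfies $0\le G\le16n$ and $\iint G\le1$. Put
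\[
\tau_j=\sum_i\langle\Pi_j\lambda_i,\mathbf 1_Se_i\rangle,\qquad F(u)=\sum_{j\ge0}\tau_jP_j(u).
\]
Then $\tau_0=\iint G\le1$. Since $\|\mathbf 1_Se_i\|_2^2\le16n\|e_i\|_1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:crude}
\sum_j|\tau_j|\le\sum_i\|\lambda_i\|_2\|\mathbf 1_Se_i\|_2\le4n^{3/2}.
\end{equation}
In particular, $F$ is continuous. By \eqref{eq:FH}, $\int F\varphi\,d\mu=\iint G\,\varphi(\bm c^\top\bm\theta)$ for every continuous $\varphi$, so $F\ge0$. For $\varphi$ as in \eqref{eq:half},
\[
\epsilon'\int F\varphi\,d\mu\ge\Bigl(\frac{\sigma(\cG)}2-\sigma(S^c)\Bigr)\int\varphi\,d\mu\ge\frac18\int\varphi\,d\mu .
\]
Hence $F(u_0)\ge1/(8\epsilon')$. The even part $F_e(u)=\sum_l\tau_{2l}P_{2l}(u)$ therefore satisfies
\begin{equation}\label{eq:profile}
F_e\ge0,\qquad F_e(u_0)\ge\frac1{16\epsilon'}.
\end{equation}

\smallskip\noindent\textbf{Step 3: Harmonics of degree above $2k$.}
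For $j\ge1$, let $X_j(\bm c,\bm\theta)=\mathbf 1_S(\bm\theta)\sum_r\phi_{jr}(\bm c)\phi_{jr}(\bm\theta)$. Integrating over $\bm c$ first shows that $\tau_j=\iint GX_j$. For fixed $\bm\theta$, the function $X_j(\cdot,\bm\theta)$ lies in $H_j$ and has $L^2$ norm at most $4\sqrt{2^jn}$. By \eqref{eq:hyper}, $\|X_j\|_p\le4\sqrt n\,(2p)^{j/2}$. If $p'$ is the exponent conjugate to $p$, then $\|G\|_{p'}\le(16n)^{1/p}=e$. H\"older's inequality yields
\begin{equation}\label{eq:tau}
|\tau_j|\le4e\sqrt n\,(2p)^{j/2}.
\end{equation}

Write $F_e(z/\sqrt d)=Q(z)+R(z)$, where the polynomial $Q$ collects the terms of degree at most $2k$. Suppose that $z^2\le d/(8p)$. Let
\[
J=\lceil(3k+3)\log d\rceil,\qquad b_l=2p\Bigl(\frac{z^2}d+\frac l{d-1}\Bigr).
\]
For large $d$ and $1\le l\le J$, we have $b_l\le1/2$ and $b_l\le4pl(1+z^2)/d$. By \eqref{eq:gegen} and \eqref{eq:tau}, the terms with $k+1\le l\le J$ contribute at most
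\[
4e\sqrt n\sum_{l=k+1}^Jb_l^{\,l}\le4e\sqrt n\Bigl(\frac{4p(1+z^2)}d\Bigr)^{k+1}\sum_{l\ge k+1}l^{k+1}2^{-(l-k-1)}.
\]
By \eqref{eq:gegen} and \eqref{eq:crude}, the terms with $l>J$ contribute at most
\[
4n^{3/2}\Bigl(\frac{b_J}{2p}\Bigr)^J\le4n^{3/2}8^{-J}\le4\sqrt n\,d^{-(k+1)}.
\]
Consequently,
\begin{equation}\label{eq:R}
|R(z)|\le C_k\sqrt n\Bigl(\frac{p(1+z^2)}d\Bigr)^{k+1}\qquad\text{for }z^2\le d/(8p).
\end{equation}

\smallskip\noindent\textbf{Step 4: Harmonics of degree at most $2k$.}
If $k=0$, then $Q=\tau_0\le1\le1/(18\epsilon')$. By \eqref{eq:profile}, $R(z_0)\ge1/(144\epsilon')$. Then \eqref{eq:R} gives $t^2\ge d/(C_0\,\epsilon\sqrt T\log d)$, which implies \eqref{eq:goal}.

Let $k\ge1$. Let $z_1,\dots,z_{2k+1}$ be the Gauss--Hermite quadrature nodes for $N(0,1)$, and let $L_i$ be their Lagrange polynomials. Put $w_i=\int L_i(u\sqrt d)\,d\mu(u)$. The moments of $u\sqrt d$ converge to Gaussian moments, so the $w_i$ converge to the Gauss--Hermite weights, which are positive. Hence $w_i\ge1/C_k$ for large $d$. Since $Q$ has degree at most $2k$,
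\[
\sum_iw_i=1,\qquad\sum_iw_iQ(z_i)=\int Q(u\sqrt d)\,d\mu(u)=\tau_0\le1 .
\]
By \eqref{eq:profile} and \eqref{eq:R}, $Q(z_i)\ge-\delta$ with $\delta=C_k\sqrt n\,(p/d)^{k+1}$. It follows that $|Q(z_i)|\le C_k(1+\delta)$ for every $i$. Lagrange interpolation then gives $Q(z_0)\le C_k(1+\delta)z_0^{2k}$. Combining this with \eqref{eq:profile} and \eqref{eq:R}, and using $z_0=2t\ge2$ and $n\le2T$, we obtain
\[
\frac1\epsilon\le C_k\Bigl[t^{2k}+\sqrt T\Bigl(\frac{t^2\log d}d\Bigr)^{k+1}\Bigr].
\]
One of the two terms in brackets is at least $1/(2C_k\epsilon)$. In either case \eqref{eq:goal} holds. \qed

\begin{remark}[Typical objectives and all decisions]
For $T\ge d^2$ and $\epsilon\ge e^{-d}$, the sets of Section~\ref{sec:split} attain the bound of Theorem~\ref{thm:large} for \emph{every} objective vector, up to a factor $O(\sqrt{\log d})$. For $T<d^2$, a design aimed at typical objectives can beat the safety factor of Theorem~\ref{thm:small}. Fix the second moments of the first $s=\lfloor\sqrt T\rfloor$ coordinates only, in the spirit of \cite{PCA}. Every $\bm x$ supported on these coordinates with $\|\bm x\|\le\sqrt\epsilon$ is feasible by Chebyshev's inequality. The median optimal value is therefore at least of order $\sqrt{\epsilon s/d}$. Together with Proposition~\ref{prop:upper}(a), this matches Theorem~\ref{thm:large} for $k=0$ up to the same factor.
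\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined how the safety factor of a linear chance constraint depends on the size of the ambiguity set and on the risk level, for Gaussian data and polynomial budgets. Up to a factor $O(\sqrt{\log d})$, no choice of statistics improves on RO over a ball until the budget reaches $d/\epsilon+1/\epsilon^2$. Beyond that point, block covariances, complete moments, and split moments together attain the best trade-off within the same factor. Local information on arbitrary regions cannot improve on them further.

Three limitations remain. For $T\ge d^2$, the upper and lower bounds on $\kappa^2$ can differ by a factor $\log d$, and we do not know which is sharp. The lower bounds use rotation invariance and are not proved for general log-concave or product distributions. Finally, the constants are large, so the results describe growth rates rather than numerical values in moderate dimension.

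\appendix
\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

\begin{proof}
Under $\PP^\circ$, the direction $\bm\theta=\bm a/\|\bm a\|$ is uniform and independent of $\|\bm a\|$. By Chebyshev's inequality, the event $E=\{\|\bm a\|\ge\sqrt d/2\}$ has probability at least $1-32/(9d)\ge9/10$. Let $\bar g_i(\bm\theta)=\E_{\PP^\circ}[g_i\mid\bm\theta,E]$, and let $V$ be the span of $1,\bar g_1,\dots,\bar g_T$. For a lifted set, take these expectations under a feasible joint distribution whose marginal is $\PP^\circ$, and reweight that distribution below.

Let $f=\mathbf 1\{\bm\theta^\top\bm x>2/\sqrt d\}$. Suppose that $\rho\in L^\infty(\sigma)$ is nonnegative and that $\int\rho g\,d\sigma=\int g\,d\sigma$ for all $g\in V$. Multiply $\PP^\circ$ by $\rho(\bm\theta)$ on $E$, and leave it unchanged elsewhere. The resulting probability measure is concentrated on $\mathcal A$ and preserves every $\E g_i$, so it belongs to $\cP$. It gives the event $\{\bm a^\top\bm x>1\}$ probability at least $\frac9{10}\int\rho f\,d\sigma$. Hence $\int\rho f\,d\sigma\le\epsilon'$.

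Let $\bm e=(e_1,\dots,e_n)$ be a basis of $V$, let $\bm y_0=\int\bm e\,d\sigma$, and define
\[
\Psi(\bm y)=\sup\Bigl\{\int\rho f\,d\sigma:\ \rho\in L^\infty(\sigma),\ \rho\ge0,\ \int\rho\,\bm e\,d\sigma=\bm y\Bigr\}.
\]
The function $\Psi$ is concave and $\Psi(\bm y_0)\le\epsilon'$. It is finite on its domain because $1\in V$. Linear independence makes the map $\rho\mapsto\int\rho\,\bm e\,d\sigma$ surjective, and $\rho=1$ is interior to the nonnegative cone of $L^\infty(\sigma)$. Thus $\bm y_0$ is interior to the domain, and $\Psi$ has a supergradient $\bm\lambda$ there. With $g=\bm\lambda^\top\bm e$, every bounded $\rho\ge0$ satisfies
\[
\int\rho(f-g)\,d\sigma\le\Psi(\bm y_0)-\int g\,d\sigma .
\]
Taking $\rho=0$ gives $\int g\,d\sigma\le\epsilon'$. Taking large multiples of $\mathbf 1\{f>g\}$ gives $g\ge f$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
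We find a set $\mathcal W$ of matrices with probability at least $1/3$ such that $h\ge N_W$ fails for every $W$ near $\mathcal W$. Gaussian isoperimetry then gives the result.

\smallskip\noindent\textbf{Step 1: A test direction.}
Let $W_0$ have the same law as $W$. Let $\bm\xi\sim N(0,I_m)$ and $\bm\zeta\sim N(0,I_d/d)$ be independent of $W_0$ and of each other. Put
\[
\bm y=W_0^\top\bm\xi+\bm\zeta,\qquad\bm\theta=\bm y/\|\bm y\| .
\]
By rotation invariance, $\bm\theta$ has law $\sigma$. Direct calculation gives
\[
\E\|\bm y\|^2=m+1,\qquad\E\|W_0\bm y-\bm\xi\|^2=\E\|W_0W_0^\top-I\|_F^2+\frac md=\frac{m(m+2)}d .
\]
Let $\mathcal E$ be the event that the following five conditions hold:
\begin{itemize}
\item[(1)] $h(\bm\theta)\le m/3$;
\item[(2)] $\|\bm y\|\le10\sqrt m$;
\item[(3)] $\|W_0\bm y-\bm\xi\|^2\le m/32000$;
\item[(4)] at least $0.4m$ coordinates of $\bm\xi$ exceed $1/10$;
\item[(5)] $\|W_0\|_{\mathrm{op}}\le2$.
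\end{itemize}
By Markov's inequality, (1), (2), and (3) fail with probability at most $1/3$, $0.02$, and $0.01$, respectively, for $m\ge2$. Since $\Pr(\xi_i>1/10)>0.46$, condition (4) fails with probability at most $0.05$ when $m_0$ is large enough. The standard bound $\Pr(\|W_0\|_{\mathrm{op}}>1+\sqrt{m/d}+r)\le e^{-dr^2/2}$ \cite{DS} shows that (5) fails with probability at most $0.01$ for large $d$. Thus $\Pr(\mathcal E)\ge1/2$. It follows that the set
\[
\mathcal W=\{W_0:\ \Pr(\mathcal E\mid W_0)\ge1/4\}
\]
has probability at least $1/3$.

\smallskip\noindent\textbf{Step 2: Perturbing the matrix.}
Fix $W_0\in\mathcal W$, and let $W=W_0+\Delta$ with $\|\Delta\|_F\le10^{-3}\sqrt m$. Given $W_0$, the covariance of $\bm y$ is $W_0^\top W_0+I/d\preceq5I$. Hence $\E\|\Delta\bm y\|^2\le5\cdot10^{-6}m$, and $\|\Delta\bm y\|^2>m/32000$ has conditional probability at most $0.16$. With positive conditional probability, therefore, $\mathcal E$ holds and
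\[
\|W\bm y-\bm\xi\|^2\le m/8000 .
\]
In that case, at most $m/20$ coordinates of $W\bm y-\bm\xi$ have absolute value $1/20$ or more. By (2) and (4), at least $0.35m$ indices $i$ satisfy
\[
\bm w_i^\top\bm\theta>\frac1{200\sqrt m}\ge2u .
\]
By (1), $N_W(\bm\theta)>h(\bm\theta)$. Given $W_0$, the vector $\bm y$ has a density, so this inequality holds on a set of positive $\sigma$-measure. Thus $h\ge N_W$ fails.

\smallskip\noindent\textbf{Step 3: Isoperimetry.}
The Gaussian isoperimetric inequality \cite{Led} has the following consequence. If a set has standard Gaussian measure at least $1/3$, then the points at distance at least $r\ge2$ from it have measure at most $e^{-r^2/4}$. Apply this to $\sqrt d\,\mathcal W\subseteq\R^{md}$ with $r=10^{-3}\sqrt{md}$. By Step 2, $\Pr(h\ge N_W)\le e^{-r^2/4}$, as claimed.
\end{proof}

\end{document}
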